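# Noisy Observation and the Empirical Equivalence of Extensive Game Forms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two game forms are empirically equivalent if their behavior strategies generate the same set of distributions on action profiles. We characterize this relation for forms with finitely many moves in a fixed order, finite action sets and perfect recall, in which players learn about earlier actions from private signals that the outside observer never sees. The signal laws are arbitrary, but the noise is independent across moves. Two such forms are equivalent exactly when one can be turned into the other, up to Blackwell equivalence of each mover's information, by interchanging consecutive moves under three explicit conditions. An interchange can reverse who observes whom only if the observation is exact, or if both moves are binary and the signal is logistic. For a form with no observation of either kind, the set of distributions determines, within this class, every direction of influence and the Nash equilibrium outcomes for all payoffs. We also prove a sharp bound: to imitate a follower who has three or more actions with the order reversed, one needs at least twice the signal precision.

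KEYWORDS: empirical equivalence, extensive form, hidden variables, private monitoring, comparison of experiments

## 1 Introduction

An equilibrium prediction depends on who moves when and on what each mover knows. Penalva and Ryall (2008) ask how much of this structure can be recovered from the distribution of actions alone. They call two game forms *empirically equivalent* if the two can generate the same distributions. They give a graphical necessary condition for equivalence and show that it is sufficient when each action is observed either perfectly or not at all. Among the problems they leave open are hidden variables, noise, and the finer restrictions that their graphs omit.

Their simplest example is discouraging. The form in which player 2 observes player 1 is equivalent to the form in which 1 observes 2. Thus no amount of data on actions separates leader from follower without behavioral assumptions, although the two forms can have very different equilibria.

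This paper shows that the ambiguity almost always depends on observation being exact. We let players observe earlier actions through arbitrary private signals with independent noise. The signals are hidden from the outside observer. Players may move many times and remember everything they have seen. As in Penalva and Ryall, action sets are finite and the order of moves does not depend on play. The class contains all of their forms, as well as finitely repeated games with conditionally independent private monitoring.

Our main result, Theorem 1, characterizes empirical equivalence in this class. Up to Blackwell equivalence of the movers' information, equivalent forms are connected by a single operation, the interchange of two consecutive moves. The operation is permitted under three conditions stated directly in terms of signal laws. Exactly one kind of noisy observation can be reversed: a logistic signal between two binary moves.

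Two further results follow. First, if a form has no exact or binary logistic observation of one player by another, then every form in the class that is empirically equivalent to it is also strategically equivalent to it. This holds, for example, when signals are finite with full support, or when the noise is additive and Gaussian. For such forms, whatever the set of distributions leaves undetermined is irrelevant to Nash equilibrium. Second, reversal has a quantifiable cost. If the follower has at least three actions, the reversed form needs at least twice the precision to imitate him. This bound is stable, and gives a partial extension to correlated noise.

Section 2 reviews earlier work and Section 3 gives two examples. Sections 4 and 5 define the model and the interchange. Section 6 contains preliminary results and Section 7 the main ones. Sections 8 and 9 discuss limitations and conclude. Appendix A collects facts about experiments, and Appendix B contains the proofs.

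## 2 Related literature

Thompson (1952), Elmes and Reny (1994) and Battigalli, Leonetti and Maccheroni (2020) characterize strategic notions of equivalence by elementary transformations. Penalva and Ryall (footnote 16) report a question of Dekel, who asked for such transformations for their graphical notion. Theorem 1 answers the corresponding question for empirical equivalence itself.

For Bayesian networks, equivalence was characterized by Verma and Pearl (1990), and Chickering (1995) showed that it is generated by reversals of covered arrows. Our interchange extends that operation. The plan of working backward from the last move of the target form follows Chickering (2002).

Without noise, a game form is a staged tree. Görgen and Smith (2018) study equivalence of staged trees through swap and resize operators. Duarte, Marigliano and Sturmfels (2021) give an algebraic criterion, and Duarte and Solus (2021) give a graphical one for a subclass. These are the closest earlier results. They concern models without hidden variables, which are defined by polynomial equations. With hidden signals the restrictions include inequalities, and two forms may satisfy no equations at all and still be distinguishable.

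In causal discovery, assumptions on noise are known to reveal causal direction; see Shimizu et al. (2006) and, for categorical data, Figueiredo and Oliveira (2023). That work restricts the mechanism that produces the effect. Here a player may use his signal in any way he likes. Within game theory, Bagwell (1995) showed that slight observation noise can remove a leader's advantage in pure equilibria. Our results show that the same noise makes leadership identifiable.

Finally, the symmetry of the odds ratio under reversal of conditioning goes back to Cornfield (1951) and Edwards (1963), and Kagan (2001) uses a related invariance to characterize the logistic link. This symmetry is the source of our exceptional case. Our contribution is to show that there are no other exceptions, and to determine when this one survives inside a larger game.

## 3 Examples and intuition

### 3.1 Observation errors

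Penalva and Ryall consider the frequencies $(.81,.09,.01,.09)$ on the profiles $(L,u),(L,d),(R,u),(R,d)$. With exact observation, either order of moves can generate them.

Suppose instead that the follower receives a report of the leader's action that is wrong with probability $.1$. The data arise if I moves first, plays $L$ with probability $.9$, and II follows the report. If II moved first, then whatever I did with his report, the probability of $R$ could differ between $d$ and $u$ by a factor of at most 9. In the data this factor is
$$\frac{\Pr(R\mid d)}{\Pr(R\mid u)}=\frac{1/2}{1/82}=41.$$
The reversed form is refuted. A sufficiently precise signal would let it imitate the original form, but we will see that it would then generate distributions that the original cannot.

### 3.2 Logistic errors

Now label both players' actions 0 and 1. Let the follower observe $cx+\varepsilon$, where $x$ is the leader's action, $c>0$, and $\varepsilon$ is standard logistic. Every threshold rule makes the follower's log odds differ by exactly $c$ between the two values of $x$, and no rule does better. The feasible distributions are therefore
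$$D_c=\{\nu:\ \nu_{00}\nu_{11}\le e^c\nu_{01}\nu_{10},\quad \nu_{01}\nu_{10}\le e^c\nu_{00}\nu_{11}\}.$$
This set is symmetric in the two players, so the two orders are equivalent.

## 4 The framework

### 4.1 Game forms

Fix finite sets of players and moves. Player $i$ owns a set $T_i$ of moves, which he makes in a given order. Move $t$ has a finite action set $A_t$ with at least two elements. Let $T$ be the set of all moves and $\mathbf A=\prod_{t\in T}A_t$. These objects are common to all forms that we compare.

A *game form* $\Gamma$ specifies:

- a linear order on $T$ that respects each player's own order;
- for each $t$ and $a\in\mathbf A$, a probability law $P_t(a)$ on a standard Borel space of signals, depending only on the actions $a_{<t}$ that precede $t$.

Just before move $t$, its owner privately receives a signal. Conditional on all earlier actions and signals, it has law $P_t(a)$. His *record* $\omega_t$ consists of his signals up to and including this one, together with his own earlier actions.

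Let $Q_t(a)$ be the law of this record when actions are held at $a$. It is the product of his signal laws so far and a point mass on his earlier actions. The *influence opportunity diagram* (IOD) has an arrow $s\to t$ if $Q_t$ depends on $a_s$. With one move per player and deterministic signals, these are the forms and diagrams of Penalva and Ryall.

Objects belonging to a second form $\Gamma'$ are written $P'_t$, $Q'_t$, and so on.

### 4.2 Strategies and empirical distributions

A *rule* $\sigma_t(\cdot\mid\omega_t)$ assigns a distribution on $A_t$ to each record, measurably. A rule is *blind* if it ignores the record. A move is *frozen* if it always takes one given action. A profile of rules induces the distribution
$$\mu(a)=\prod_i r_i(a),\qquad r_i(a)=\int\prod_{t\in T_i}\sigma_t(a_t\mid\omega_t)\;d\Big(\bigotimes_{t\in T_i}P_t(a)\Big).\tag{1}$$
A player may also use and remember private lotteries. By Kuhn's theorem this yields no new factors $r_i$ (Kuhn 1953; Aumann 1964).

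Let $M(\Gamma)$ be the set of induced distributions. Two forms are *empirically equivalent*, written $\Gamma\sim\Gamma'$, if $M(\Gamma)=M(\Gamma')$.

They are *strategically equivalent* if each player has the same set of feasible factors $r_i$ in both. By (1), strategically equivalent forms are empirically equivalent, and they have the same Nash equilibrium distributions for every assignment of payoffs on $\mathbf A$.

### 4.3 Tests

A *test* is a measurable function with values in $[0,1]$. For two probability laws $G,G'$, let
$$Z(G,G')=\Big\{\Big(\int\varphi\,dG,\int\varphi\,dG'\Big):\varphi\text{ is a test}\Big\}.$$
For $0\le c<\infty$, put
$$Z_c=\{(p,p')\in[0,1]^2:\ p(1-p')\le e^cp'(1-p),\ \ p'(1-p)\le e^cp(1-p')\},$$
and put $Z_\infty=[0,1]^2$.

A family of laws $(F(x))_x$ has *type* $c$ if $Z(F(x),F(x'))=Z_c$ whenever $x\ne x'$. Type 0 means that the laws are equal. Type $\infty$ means that they are mutually singular, written $F(x)\perp F(x')$; we then call the family *exact*. A pair of type $c\in(0,\infty)$ is called *logistic*, since it is Blackwell equivalent to the signal of Section 3.2. Most families have no type.

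## 5 Interchanging moves

Let move $s$ of player $i$ immediately precede move $t$ of a different player $j$. Write $w$ for the actions before $s$, $x$ for the action at $s$, and $y$ for the action at $t$. Call $w$ *active* if $Q_t(w,x)$ varies with $x$.

**Definition 1** The pair $(s,t)$ is *interchangeable* if the following conditions hold.

**(A)** For every active $w$ and every $w'$, one of two alternatives holds:

- $Q_s(w')=Q_s(w)$, and $Q_t(w',x)=Q_t(w,x)$ for all $x$;
- $Q_s(w')\perp Q_s(w)$, and $Q_t(w',x')\perp Q_t(w,x)$ for all $x,x'$.

The histories $w'$ that satisfy the first alternative form the *cell* of $w$.

**(B)** For every active $w$, either the family $(Q_t(w,x))_x$ is exact, or $|A_s|=|A_t|=2$ and it is logistic.

**(C)** If $u$ is the next move of $i$ or the next move of $j$ after the pair, then $Q_u(a)\perp Q_u(a')$ whenever $a,a'$ begin with histories in the same cell and have different values of $(x,y)$.

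The cells partition the active histories. Condition (A) says that wherever $j$ observes $i$, both players know the cell and nothing more about earlier play. Condition (B) restricts the observation itself. Condition (C) says that each of them knows both actions before he moves again. It is vacuous when each player moves once.

**Definition 2** The *interchange* of an interchangeable pair puts $t$ before $s$ and changes the signals as follows.

1. At $t$, player $j$ receives a signal with law $P_t(w,x_0)$, for a fixed $x_0\in A_s$.
2. At $s$, if $w$ is active, player $i$ receives an additional independent signal about $y$, of the same type as $(Q_t(w,x))_x$.
3. At his next move, if there is one and $w$ is active, player $j$ is also told $x$.

At inactive histories the additional signals are a fixed null symbol. The interchange is *trivial* if no history is active.

For example, suppose that each player moves once and observes his parents in the IOD exactly. If $s\to t$, the conditions say that $s$ and $t$ have the same parents apart from $s$. The interchange is then the reversal of a covered arrow.

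**Proposition 1** *An interchange preserves $M(\Gamma)$.*

## 6 Empirical distributions and information

The first lemma expresses observed conditional frequencies in terms of records.

**Lemma 1** *Let a profile $\sigma$ induce $\mu$. For a record $\omega$ at $t$, let $\pi(\omega)$ be the product of the probabilities that $\sigma$ gives to the owner's earlier actions in $\omega$. At histories of positive probability,*
$$\mu(b\mid a_{<t})=\frac{\int\pi\,\sigma_t(b\mid\cdot)\,dQ_t(a)}{\int\pi\,dQ_t(a)}.\tag{2}$$
*Consequently, at such histories:*

*(a) if $Q_t(a)=Q_t(a')$, then $\mu(\cdot\mid a_{<t})=\mu(\cdot\mid a'_{<t})$;*

*(b) if the owner's earlier actions are $\mu$-almost surely constant, then for each $b$ there is one test $\varphi$ such that $\mu(b\mid a_{<t})=\int\varphi\,dQ_t(a)$.*

The next two lemmas show that, once the order is known, the set of distributions determines each mover's information.

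**Lemma 2** *Let $\Gamma\sim\Gamma'$. Freeze some moves, and suppose that an unfrozen move $u$ has the same unfrozen predecessors in both forms. Then $Q_u$ and $Q'_u$ are Blackwell equivalent on the profiles that agree with the frozen actions.*

**Lemma 3** *For two forms with the same order, the following are equivalent: (i) they are empirically equivalent; (ii) $Q_t$ and $Q'_t$ are Blackwell equivalent for every $t$; (iii) they are strategically equivalent.*

Now suppose that $s$ precedes $t$ in $\Gamma$ and follows it in $\Gamma'$. The two moves then have different owners. Fix the actions at all other moves and write
$$F(x)=Q_t(a)\ \text{ with }a_s=x,\qquad F'(y)=Q'_s(a)\ \text{ with }a_t=y.\tag{3}$$

**Lemma 4** *If $\Gamma\sim\Gamma'$, then $F$ and $F'$ have a common type $c\in[0,\infty]$. If $0<c<\infty$, then $|A_s|=|A_t|=2$.*

## 7 Identification of game forms

### 7.1 Empirical equivalence

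**Theorem 1** *Let $\Gamma$ and $\Gamma'$ be game forms as in Section 4. Then $\Gamma\sim\Gamma'$ if and only if a sequence of interchanges turns $\Gamma$ into a form that has the order of $\Gamma'$ and, at every move, a record Blackwell equivalent to that of $\Gamma'$.*

*The sequence can be chosen as follows. While the two orders differ, remove their longest common final segment, and let $s$ be the last remaining move in the order of $\Gamma'$. Interchange $s$ with its immediate successor in the current form. At most $\binom{|T|}{2}$ steps are needed.*

No search over sequences is required. If (A), (B) or (C) fails at any prescribed step, the forms are not equivalent.

### 7.2 Empirical vs. strategic equivalence

Call $\Gamma$ *irreversible* if, for all moves $s<t$ of different players and all actions at the other moves, the family $F$ in (3) is not exact, and is not logistic when both moves are binary.

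By Appendix A, a form is irreversible in each of the following cases:

- the signal spaces are finite and all signal laws have full support;
- each signal is a function of earlier actions plus Gaussian noise with a fixed nonsingular covariance;
- every move has at least three actions and, for each $t$, the laws $P_t(a)$ have the same null sets.

**Corollary 1** *If $\Gamma$ is irreversible and $\Gamma'\sim\Gamma$, then the two forms are strategically equivalent and have the same IOD. In particular, they have the same Nash equilibrium distributions for all payoffs.*

Irreversibility is required only of $\Gamma$. We can also say exactly when the last conclusion holds.

**Corollary 2** *The following are equivalent.*

*(i) Every form empirically equivalent to $\Gamma$ has the same Nash equilibrium distributions as $\Gamma$ for all payoffs.*

*(ii) No form obtained from $\Gamma$ by zero or more trivial interchanges admits a nontrivial interchange.*

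### 7.3 The cost of reversal

For a family $F$, let
$$\kappa_F(x,x')=\sup_\varphi\ \log\frac{\int\varphi\,dF(x)}{\int\varphi\,dF(x')},\qquad \Delta(F)=\max_{x\ne x'}\big[\kappa_F(x,x')+\kappa_F(x',x)\big],$$
where $\varphi$ ranges over strictly positive tests. We call $\Delta(F)\in[0,\infty]$ the *precision* of $F$. It is the diameter of $F$ in Hilbert's projective metric (Birkhoff 1957).

For $\delta\ge0$, write $\Gamma\preceq_\delta\Gamma'$ if for every $\mu\in M(\Gamma)$ there is $\bar\mu\in M(\Gamma')$ with $e^{-\delta}\mu\le\bar\mu\le e^\delta\mu$. The case $\delta=0$ is the *empirical compatibility* of Penalva and Ryall.

**Theorem 2** *Suppose that $\Gamma\preceq_\delta\Gamma'$, and that $s$ precedes $t$ in $\Gamma$ and follows it in $\Gamma'$. For any actions at the other moves, the families in (3) satisfy $\Delta(F')\ge\Delta(F)-8\delta$. If $|A_t|\ge3$, then*
$$\Delta(F')\ge2\Delta(F)-8\delta.$$
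*The factor 2 cannot be increased.*

This bound allows some hidden correlation. An *$\eta$-perturbation* of $\Gamma$ has the same order and signal spaces, but its signals may depend on anyone's earlier signals. We require only that, with actions held at any $a$, the joint law of all signals have a density in $[e^{-\eta},e^\eta]$ with respect to $\bigotimes_tP_t(a)$.

**Corollary 3** *Suppose that $\eta$-perturbations of $\Gamma$ and $\Gamma'$ generate the same set of distributions. Let $s$ precede $t$ in $\Gamma$, and let at least one of the two moves have three or more actions. If $48\eta<\Delta(F)<\infty$ for some actions at the other moves, then $s$ precedes $t$ in $\Gamma'$ as well.*

## 8 Discussion

Empirical equivalence compares whole sets of distributions. When two forms are not equivalent, some behavior in one of them refutes the other. It does not follow that every behavior does so, and a form of perfect information can never be refuted. Theorem 2 indicates what prior knowledge is useful. If the follower has three or more actions and the precision of the rival hypothesis is less than twice the true precision, then some behavior refutes the reversed order.

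Some restriction on hidden correlation is unavoidable. If all players see a hidden uniform lottery on $[0,1]$, every order generates every distribution. Corollary 3 covers bounded correlation, but it is not a characterization for that case. We have also not treated orders of moves that depend on play.

## 9 Conclusions

With a fixed order of moves and independent private noise, empirical equivalence has three sources beyond Blackwell equivalence: the order of moves that do not observe each other, the reversal of an exact observation, and the reversal of a logistic observation between binary moves. Only the last two affect equilibrium. When they are absent, the set of feasible distributions determines the game form up to strategic equivalence.

## A Comparison of experiments

An *experiment* is a finite family $(G_\theta)$ of probability laws on a standard Borel space. A *garbling* applies one Markov kernel to all of them. Two experiments are *Blackwell equivalent* if each is a garbling of the other.

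The *test set* consists of the vectors $(\int\varphi\,dG_\theta)_\theta$, where $\varphi$ is a test. Given densities $g_\theta$, the *Hellinger transform* is
$$H(\alpha)=\int\prod_{\theta:\alpha_\theta>0}g_\theta^{\alpha_\theta},$$
where $\alpha$ is a probability vector. It is multiplicative over independent signals. For a pair, its value at $(\frac12,\frac12)$ is the *affinity* $\rho$, which is 1 exactly for equal laws and 0 exactly for singular laws.

We use two classical results (Blackwell 1953; Torgersen 1991).

**Fact 1** *For two experiments with the same finite index set, the following are equivalent: Blackwell equivalence; equality of test sets; equality of Hellinger transforms; equality of the laws of the posterior under a uniform prior.*

**Fact 2** *If $Z(G,G')\subseteq Z(J,J')$, then $(G,G')$ is a garbling of $(J,J')$, and hence $\rho(G,G')\ge\rho(J,J')$.*

We also use three elementary properties of $Z=Z(G,G')$. Write $\operatorname{logit}p=\log\frac p{1-p}$ and $Z^\circ=Z\cap(0,1)^2$. The *$d$-curve* is the set where $\operatorname{logit}p-\operatorname{logit}p'=d$.

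**(Z1)** $Z$ is compact and convex, contains the diagonal, and is invariant under $(p,p')\mapsto(1-p,1-p')$. It is the closure of $Z^\circ$. It is the whole square if and only if it contains $(1,0)$, that is, if and only if $G\perp G'$.

**(Z2)** If $Z$ contains the $d$-curve, then $Z\supseteq Z_{|d|}$. If $c$ is the supremum of $|\operatorname{logit}p-\operatorname{logit}p'|$ on $Z^\circ$, then $Z\subseteq Z_c$. Both statements follow from (Z1). In particular, if $Z^\circ$ is a union of $d$-curves, the pair has a type.

**(Z3)** Let the pair have type $c\in(0,\infty)$. By Fact 1, it shares the following properties of the logistic signal. The laws have the same null sets, and the likelihood ratio $dG/dG'$ has an atomless law with support $[e^{-c},e^c]$. Thus there are strictly positive *tail tests* $\varphi,\psi$ for which the ratio of the $G$-integral to the $G'$-integral is arbitrarily close to $e^c$ and $e^{-c}$, respectively. By the Neyman–Pearson lemma, a test that attains a given point of the $c$-curve is almost surely the indicator of $\{dG/dG'>\theta\}$, with $\theta$ determined by the point.

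## B Proofs

### B.1 Conventions and Lemma 1

Unless another rule is specified, an unfrozen move is played blindly and uniformly. If an action is almost surely constant under a profile, freezing that move does not change the induced distribution. So whenever we pass to a profile that induces the same distribution in an equivalent form, we keep frozen moves frozen.

To prove Lemma 1, sum (1) backward over the actions after $t$. The probability of the remaining history is the product of the players' factors truncated at $t$. In the conditional probability, all factors except the owner's cancel. This gives (2), and (a) follows.

If the owner's earlier rules are blind, then $\pi$ is constant under $Q_t(a)$ and cancels as well. Freezing his earlier moves gives (b). ∎

### B.2 Lemma 2

Also freeze the remaining earlier moves of the owner of $u$, at arbitrary actions. In $\Gamma$, let $u$ play an action $b$ with probability $\varphi$, for a test $\varphi$. Every history consistent with the frozen actions has positive probability, and the conditional probabilities of $b$ are $\int\varphi\,dQ_u(a)$.

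By Lemma 1(b) in $\Gamma'$, this vector lies in the test set of $Q'_u$. The argument is symmetric, so the test sets agree for each choice of the owner's earlier actions. His record reveals those actions, so tests can be chosen separately for each choice. The full test sets therefore agree, and Fact 1 applies. ∎

### B.3 Lemma 3

Lemma 2 gives (i)⇒(ii), and (1) gives (iii)⇒(i). Assume (ii).

Write $Q_t=O_t\otimes P_t$, where $O_t$ is the law of the record just before the new signal. This record consists of the owner's previous record and previous action, and is empty at his first move. Hence $O_t$ and $O'_t$ are Blackwell equivalent.

Take densities of the laws $O_t(a)$ with respect to their sum. Let $B(\omega)\subseteq\mathbf A$ be the set of profiles whose density at $\omega$ is positive. Suppose that $B(\omega)=B$ on a set of positive measure. The common Hellinger transform of $O_t$ and $O'_t$ is then positive at every $\alpha$ supported in $B$. Cancel it from the equal transforms of $Q_t$ and $Q'_t$. By Fact 1, there is a kernel $\Lambda_{t,B}$ that carries $P_t(a)$ to $P'_t(a)$ for all $a\in B$.

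Let the player in $\Gamma$ apply $\Lambda_{t,B(\omega)}$ to each new signal. With actions held at $a$, we have $a\in B(\omega)$ almost surely. The output therefore has law $P'_t(a)$ conditional on all his earlier signals and outputs. By applying any strategy of $\Gamma'$ to these outputs, he obtains the same factor $r_i$. Symmetry gives (iii). ∎

### B.4 Lemma 4

Freeze all other moves. Fix $x\ne x'$ and $y\ne y'$, and put $Z=Z(F(x),F(x'))$ and $Z'=Z(F'(y),F'(y'))$. For a rule at $t$, write $L(\cdot\mid x)=\int\sigma_t\,dF(x)$. When the four probabilities below are positive, let
$$d=\log\frac{L(y\mid x)\,L(y'\mid x')}{L(y\mid x')\,L(y'\mid x)}.\tag{4}$$
Let $s$ randomize blindly between $x$ and $x'$. By Bayes' rule,
$$\operatorname{logit}\mu(x\mid y)-\operatorname{logit}\mu(x\mid y')=d.$$
As the randomization varies, these posteriors trace the whole $d$-curve. Lemma 1(b) in $\Gamma'$ puts them in $Z'$. Thus
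$$Z_{|d|}\subseteq Z'.\tag{5}$$

Rules that use only $y$ and $y'$ give $d=\operatorname{logit}p-\operatorname{logit}p'$ for any $(p,p')\in Z^\circ$. With $c$ as in (Z2), it follows that $Z\subseteq Z_c\subseteq Z'$. By symmetry $Z'\subseteq Z$, so $Z=Z'=Z_c$. The two pairs were chosen independently, so $c$ is the same for all pairs.

Suppose that $0<c<\infty$ and $|A_t|\ge3$. Take tail tests $\varphi,\psi$. Let $t$ play $y$ with probability $\varphi/2$, play $y'$ with probability $\psi/2$, and otherwise play a third action. Then $d$ is arbitrarily close to $2c$, contradicting (5). So $|A_t|=2$, and by symmetry $|A_s|=2$. ∎

### B.5 Proposition 1

Take a profile $\sigma$ in either the original or the interchanged form. We construct a profile in the other form that induces the same distribution.

Keep all rules before the pair, and all rules of players other than $i$ and $j$. By (A), in both forms each of $i$ and $j$ can tell at his move in the pair whether $w$ is active, and if so, which cell contains it. If $w$ is inactive, his signal laws are the same in both forms apart from null symbols, and he follows $\sigma$ to the end.

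Now consider a cell $U$ of type $c$. In either form, the first mover's record has the same law throughout $U$. The second mover's record has two independent parts. One has a law that is constant on $U$ and includes all his earlier information. The other is a signal of type $c$ about the first mover's action, with the same laws throughout $U$.

Hence, for $w\in U$, the factors of $i$ and $j$ truncated after the pair have the product
$$\alpha_U\,\nu_U(x,y).$$
Here $\alpha_U$ is the product of their factors before the pair. The distribution $\nu_U$ is generated by a blind first move and a response to a signal of type $c$. (If $\alpha_U=0$, choose any such $\nu_U$.) The set of such distributions is the full simplex if $c=\infty$, and is $D_c$ in the binary logistic case. It does not depend on who moves first. In the other form, let the two players generate the same $\nu_U$ using only the signal of type $c$.

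It remains to match their later moves. Under $\sigma$, each player's full factor is his truncated factor times a continuation probability. To compute that probability, draw his record at the pair from its law weighted by the probabilities of his own actions so far, normalized as in (2). Then draw his later signals and apply $\sigma$. The weighted law depends only on $(U,x,y)$.

In both forms he knows $(U,x,y)$ at his next move. In the original form this follows from (A) and (C). In the interchanged form, $i$ retains all his original signals and $j$ is told $x$. So he can draw a fictitious record from the weighted law, append his actual later signals, and follow $\sigma$. The later signals have the same laws in both forms, apart from the announcement of $x$, which he can supply or discard. They are independent of the replaced record when actions are held fixed.

The continuation probabilities therefore agree whenever $\alpha_U\nu_U(x,y)>0$. Thus $r_i(a)r_j(a)$ is unchanged for every $a$, and so is $\mu$. ∎

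### B.6 A lemma on remembered signals

The next lemma is the reason for condition (C). A player who uses a logistic signal optimally to trigger a rare action learns almost nothing more from that signal, conditional on taking the action. A player who did not need the signal for that action can still use all of it later.

**Lemma 5** *Let $\Gamma\sim\Gamma'$. Let $\tau$ and $u$ be successive moves of one player, and let $u$ have the same predecessors in both forms. Let $a,a'$ agree on this player's actions through $\tau$. Freeze his moves before $\tau$ at these actions, and put $b=a_\tau$.*

*Suppose that $(Q_\tau(a),Q_\tau(a'))$ has type $c\in(0,\infty)$. Suppose also that for every $(p,p')$ on the $c$-curve there is a distribution $\nu$ of the actions before $u$, positive at $a_{<u}$ and $a'_{<u}$, such that:*

*(i) in the order of $\Gamma$, $\nu(b\mid a_{<\tau})=p$ and $\nu(b\mid a'_{<\tau})=p'$;*

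*(ii) $\nu$ is induced in $\Gamma'$ by a profile whose rule at $\tau$ is almost surely constant under $Q'_\tau(a)+Q'_\tau(a')$.*

*Then $Q_u(a)\perp Q_u(a')$ and $Q'_u(a)\perp Q'_u(a')$.*

**Proof.** By Lemma 2, the pairs $(Q_u(a),Q_u(a'))$ and $(Q'_u(a),Q'_u(a'))$ have the same test set $Z$. In the profile given by (ii), the weight $\pi$ at $u$ cancels from (2). By choosing the rule at $u$, we can therefore extend $\nu$ so that the conditional probabilities of a given action, at $a_{<u}$ and $a'_{<u}$, form any point of $Z$.

Each extension is also induced in $\Gamma$. Write $G=Q_\tau(a)$ and $G'=Q_\tau(a')$. By (i) and (Z3), the rule at $\tau$ in $\Gamma$ plays $b$ exactly on the event $E=\{dG/dG'>\theta\}$, up to null sets. Let $G_E,G'_E$ be the laws conditioned on $E$. Formula (2) at $u$ gives
$$Z\subseteq Z\big(G_E\otimes P_u(a),\ G'_E\otimes P_u(a')\big).$$
Put $\rho_u=\rho(P_u(a),P_u(a'))$. By Fact 2,
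$$\rho(G,G')\,\rho_u\ \ge\ \rho(G_E,G'_E)\,\rho_u.$$

Let $p\to0$. Then $\theta\to e^c$, so the likelihood ratio of $G_E$ to $G'_E$ tends uniformly to 1, and $\rho(G_E,G'_E)\to1$. Since $\rho(G,G')<1$, we must have $\rho_u=0$. Hence $Z$ is the whole square. ∎

### B.7 Theorem 1

Sufficiency follows from Proposition 1 and Lemma 3.

For necessity, let $\Gamma\sim\Gamma'$ have different orders. Let $R$ be their longest common final segment, let $s$ immediately precede $R$ in $\Gamma'$, and let $t$ immediately follow $s$ in $\Gamma$. The order of $\Gamma$ can be written
$$W,\ s,\ t,\ V,\ R,$$
where $W$, $V$ and $R$ are possibly empty sequences of moves. In $\Gamma'$, all of $W$, $t$ and $V$ precede $s$. Thus the owner $i$ of $s$ has no move in $V$, and $t$ belongs to a player $j\ne i$.

We show that $(s,t)$ is interchangeable. This suffices: the interchange preserves equivalence and reduces by one the number of pairs on which the orders disagree, and Lemma 3 applies once the orders agree.

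Condition (B) follows at once from Lemma 4. Steps 1 and 2 prove (A), and Steps 3 and 4 prove (C).

In Steps 1 and 2, freeze $V$ and $R$, and write $Q'_s(w,y)$ for the law of the record at $s$ in $\Gamma'$. Fix an active $w$ and any $w'$. By Lemma 4, the families $(Q_t(w,x))_x$ and $(Q'_s(w,y))_y$ have a common positive type.

**Step 1.** *If $Q_s(w)$ and $Q_s(w')$ are not singular, the first alternative of (A) holds.*

In this case $w$ and $w'$ agree on the actions of $i$; freeze those moves. Let $Z=Z(Q_s(w),Q_s(w'))$ and fix $y\in A_t$. Lemma 2, applied with $t$ frozen at $y$, gives
$$Z=Z\big(Q'_s(w,y),Q'_s(w',y)\big).\tag{6}$$

Choose $x_0\ne x_1$ and a strictly positive test $\varphi$. For $k=0,1$ put
$$\ell_k=\int\varphi\,dQ_t(w,x_k),\qquad \ell'_k=\int\varphi\,dQ_t(w',x_k).$$
Take $(p,p')\in Z^\circ$. In $\Gamma$, let $s$ play $x_1$ with probabilities $p,p'$ at $w,w'$, and $x_0$ otherwise. Let $t$ play $y$ with probability $\varphi$. The posteriors of $x_1$ given $(w,y)$ and $(w',y)$ have logits
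$$\operatorname{logit}p+\log(\ell_1/\ell_0),\qquad \operatorname{logit}p'+\log(\ell'_1/\ell'_0).$$
By (6) and Lemma 1(b) in $\Gamma'$, these posteriors again form a point of $Z^\circ$.

If the two increments differed, iteration from the diagonal would put $d$-curves with arbitrarily large $|d|$ in $Z$. Then $Z$ would be the whole square, contrary to assumption. Therefore $\ell_1\ell'_0=\ell_0\ell'_1$ for every strictly positive test.

Applying this identity also to $(1+\varphi)/2$ gives $\ell_1-\ell_0=\ell'_1-\ell'_0$. The two identities imply
$$(\ell_1-\ell_0)(\ell'_0-\ell_0)=0.$$
Since $Q_t(w,x_0)\ne Q_t(w,x_1)$, the strictly positive tests with $\ell_1\ne\ell_0$ are uniformly dense among all tests. So $Q_t(w,x_0)=Q_t(w',x_0)$. The action $x_0$ was arbitrary.

Now take a test with $\ell_1\ne\ell_0$. The profile above gives
$$\mu(y\mid w)-\mu(y\mid w')=(p-p')(\ell_1-\ell_0).$$
Induce $\mu$ in $\Gamma'$, and then freeze $s$ at $x_0$. This does not change the joint law of the actions at $W$ and $t$, which precede $s$ in $\Gamma'$. The new distribution belongs to $M(\Gamma)$, so by Lemma 1(a) the displayed difference is zero. Hence $p=p'$. Thus $Z$ is the diagonal and $Q_s(w)=Q_s(w')$.

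**Step 2.** *If $Q_s(w)\perp Q_s(w')$, the second alternative of (A) holds.*

We first show that $Q'_s(w,y)\perp Q'_s(w',y')$ for all $y,y'$. This is immediate if $w,w'$ differ in an action of $i$. Otherwise freeze his earlier moves, let $s$ take different sure actions at $w$ and $w'$ in $\Gamma$, and apply Lemma 1(b) in $\Gamma'$. So there is an event $E$ with probability 1 under every $Q'_s(w,y)$ and probability 0 under every $Q'_s(w',y)$.

Suppose that $Z=Z(Q_t(w,x),Q_t(w',x'))$ is not the whole square. Then $w,w'$ agree on the actions of $j$. Within $W$, freeze only those moves. Since $Z$ is closed and omits $(1,0)$, there is $p'\in(0,1)$ such that
$$p=\max\{q:(q,p')\in Z\}\in(0,1).$$
In $\Gamma$, let $s$ play $x$ at $w$ and $x'$ at $w'$. Let $t$ play $y_1$ according to a test that attains $(p,p')$, and play $y_0\ne y_1$ otherwise. Then $\mu(y_1\mid w)=p$ and $\mu(y_1\mid w')=p'$.

Induce $\mu$ in $\Gamma'$, and let $\pi$ be the weight at $s$ in (2). For $k=0,1$, let $G_k$ be the probability law proportional to $\pi\,Q'_s(w,y_k)$. It is well defined because $\mu(w,y_k)>0$.

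We have $G_0\ne G_1$. In the exact case they are singular. In the logistic case, equality would make the likelihood ratio constant on the non-null set $\{\pi>0\}$, contrary to (Z3). So some strictly positive test $\psi$ satisfies $\int\psi\,dG_1>\int\psi\,dG_0$.

Change the rule at $s$ in $\Gamma'$. On $E$, play $x$ with probability $\psi$ and another action otherwise. Off $E$, play $x'$. By (2) and Bayes' rule, the new distribution $\bar\mu$ satisfies
$$\bar\mu(y_1\mid w,x)>p,\qquad \bar\mu(y_1\mid w',x')=p'.$$
It belongs to $M(\Gamma)$, and the earlier actions of $j$ are still constant. Lemma 1(b) puts this point in $Z$, contradicting the choice of $p$. This proves (A).

For (C), release all previously frozen moves. Take profiles
$$a=(w,x,y,v,\dots),\qquad a'=(w',x',y',v',\dots)$$
with $w,w'$ in one cell $U$ and $(x,y)\ne(x',y')$. The actions of $i$ and $j$ in $W$ are constant on $U$. Freeze those moves for the rest of the proof.

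**Step 3.** *Condition (C) holds at the next move $u$ of $i$.*

Here $u\in R$, so $u$ has the same predecessors in both forms. The player remembers his action at $s$, so we may assume $x=x'$ and $y\ne y'$. Fix $x_0\ne x$ and let $Z=Z(Q'_s(a),Q'_s(a'))$.

In $\Gamma$, the law of the actions before $u$ depends on the rule at $s$ only through the probabilities $\int\sigma_s\,dQ_s(\cdot)$, since $s$ is the only unfrozen move of $i$ before $u$. These probabilities take one value $K$ throughout $U$. By (A), player $i$ can recognize $U$. So we may replace his rule on $U$ by the constant rule $K$ without changing that law.

Take any point of $Z^\circ$. Realize it in $\Gamma'$ by a rule at $s$ that chooses between $x$ and $x_0$, and let $\nu$ be the resulting law of the actions before $u$. It is positive at $a_{<u}$ and $a'_{<u}$. Induce $\nu$ in $\Gamma$ with a constant rule $K$ on $U$.

Multiplying the odds $K(x)/K(x_0)$ by a positive number multiplies the posterior odds of $x$, given $(w,y,v)$ and given $(w',y',v')$, by that same number. By Lemma 1(b) in $\Gamma'$, the new posteriors lie in $Z$. So $Z^\circ$ is a union of $d$-curves, and $Z=Z_c$ for some $c$ by (Z2).

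Moreover $c>0$. To see this, let $s$ mix evenly between $x$ and $x_0$ in $\Gamma$. Let $t$ choose between $y$ and $y'$ by a test with values in $(0,1)$ whose integrals under $Q_t(w,x)$ and $Q_t(w,x_0)$ differ. The two posteriors of $x$ then lie on opposite sides of $1/2$.

If $c=\infty$, recall gives $Q'_u(a)\perp Q'_u(a')$, and Lemma 2 transfers this to $\Gamma$. If $c<\infty$, the laws $\nu$ constructed above satisfy Lemma 5 with $\tau=s$ and the roles of the two forms exchanged. In either case $Q_u(a)\perp Q_u(a')$.

**Step 4.** *Condition (C) holds at the next move $u$ of $j$.*

We may assume $y=y'$ and $x\ne x'$. If the cell is exact, the conclusion follows from recall. So suppose that it has type $c\in(0,\infty)$. Then $A_s=\{x,x'\}$ and $A_t=\{y,y_0\}$ for some $y_0$.

We claim that $u\notin V$. Suppose otherwise, and take tail tests $\varphi,\psi$ for the record at $t$. In $\Gamma$, let $u$ play $a_u$ with probability $\varphi$ after $y$, and with probability $\psi$ after $y_0$. Let all other unfrozen moves be uniform. The posterior log odds of $x$ given $(w,y,v)$ and given $(w,y_0,v)$ are then arbitrarily close to $c$ and $-c$. But Lemma 4 says that $Q'_s(w,y,v)$ and $Q'_s(w,y_0,v)$ form a pair of type $c$. By Lemma 1(b), these log odds differ by at most $c$. This contradiction shows that $u\in R$.

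We now verify the hypotheses of Lemma 5 with $\tau=t$. Take $(p,p')$ on the $c$-curve. In $\Gamma$, let $t$ play $y$ on $U$ with probabilities $p,p'$ after $x,x'$. Outside $U$, let it play $y$ with probability $(p+p')/2$. Let all other unfrozen moves be uniform.

The probability of $y$ is then the same after every history before $s$. Hence the actions at the moves of $W$, at $t$, and at the moves of $V$ are mutually independent. Each action in $R$ is uniform and independent of those before it.

Induce this distribution in $\Gamma'$. Replace every rule except the one at $s$ by the blind rule with the same marginal distribution. The actions before $s$ keep their joint law, because they were independent. The conditional law at $s$ is unchanged by (2), because the earlier moves of $i$ are frozen. The conditional laws in $R$ are also unchanged.

Thus the same distribution is induced in $\Gamma'$ with a blind rule at $t$. It is positive at $a_{<u}$ and $a'_{<u}$, so Lemma 5 gives $Q_u(a)\perp Q_u(a')$. This proves (C) and the theorem. ∎

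### B.8 Corollaries 1 and 2

A trivial interchange leaves every signal law unchanged as a function on $\mathbf A$, apart from null symbols. It therefore preserves the feasible factors, the IOD and irreversibility. By (B), an irreversible form admits only trivial interchanges. Blackwell equivalence of records also preserves the IOD. Theorem 1 and Lemma 3 now give Corollary 1. The same argument gives (ii)⇒(i) in Corollary 2.

For the converse, it suffices to show that a nontrivial interchange changes the equilibrium distributions for some payoffs. Choose an active history $w$ of type $c$, two actions $x_0,x_1$ at $s$, two actions $y_0,y_1$ at $t$, and one action at each later move. Call these actions, together with those in $w$, permitted.

A player who takes any other action receives $-1$. Otherwise, $j$ receives 1 at $(x_0,y_0)$ and $(x_1,y_1)$, and $i$ receives 1 at $(x_0,y_1)$ and $(x_1,y_0)$. All remaining payoffs are zero.

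Let $q=1/(1+e^{-c/2})>1/2$, with $q=1$ if $c=\infty$. The point $(q,1-q)$ maximizes $p-p'$ on $Z_c$. So the original form has an equilibrium in which only permitted actions are used, $i$ mixes evenly, and $j$ matches each action with probability $q$. Player $i$ receives $1-q$.

In any profile of the interchanged form that induces this distribution, $i$ can obtain $q$ by using his signal about $y$. The distribution is therefore not an equilibrium outcome there. ∎

### B.9 Theorem 2 and Corollary 3

Freeze the other moves, and take a rule at $t$ with $d$ as in (4). Let $s$ play $x$ with probability $\varepsilon$ and $x'$ otherwise. As $\varepsilon\to0$,
$$\frac{\mu(x\mid y)}{\mu(x\mid y')}\to e^d.$$
An approximating distribution $\bar\mu\in M(\Gamma')$ has the same support as $\mu$, and its conditional probabilities are within a factor $e^{2\delta}$ of those of $\mu$. By Lemma 1(b), $\kappa_{F'}(y,y')\ge d-4\delta$. Making $x'$ rare instead gives $\kappa_{F'}(y',y)\ge d-4\delta$. Hence
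$$\Delta(F')\ge2d-8\delta.$$

For a strictly positive test $\varphi$, let $t$ play $y$ with probability a small multiple of $\varphi$, and $y'$ otherwise. This shows that the supremum of $d$ is at least $\max_{x\ne x'}\kappa_F(x,x')\ge\Delta(F)/2$, which gives the first bound. With three actions, let $t$ play $y$ and $y'$ with probabilities $\varphi/2$ and $\psi/2$, for arbitrary strictly positive tests. The supremum of $d$ is then at least $\Delta(F)$, which gives the second bound.

*Sharpness.* Take two players with $|A_s|=2$ and $A_t=\{1,2,3\}$, and any $F$ with $\Delta(F)=\log2$. In every distribution of $\Gamma$, the posterior odds of an action at $s$ vary with $y$ by a factor of at most 2.

Let $F'$ draw $k$ uniformly from $\{1,2,3\}$, reveal $k$, and report whether $y=k$, truthfully with probability $2/3$. Then $\Delta(F')=2\log2$. We must show that its test set contains all such vectors of posteriors. By convexity, symmetry and complementation, it suffices to consider $(p,p',p')$ with $p'\le p\le2p'/(1+p')$. Tests that treat 2 and 3 symmetrically attain
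$$(p',p)=(0,0),\ (\tfrac19,\tfrac29),\ (\tfrac49,\tfrac69),\ (\tfrac79,\tfrac89),\ (1,1).$$
The polygonal line through these points lies above the concave curve $p=2z/(1+z)$, where $z=p'$. Its outer segments are tangent to the curve. For the inner segments, the claim reduces to $36z^2-16z+2\ge0$ and $18z^2-26z+10\ge0$, and both discriminants are negative. So $\Gamma\preceq_0\Gamma'$ with $\Delta(F')=2\Delta(F)$. ∎

For Corollary 3, the probability of $a$ under a perturbation is the integral of $\prod_t\sigma_t(a_t\mid\omega_t)$ against the joint signal law with actions held at $a$. It is therefore within a factor $e^\eta$ of its unperturbed value. Thus $\Gamma\preceq_\delta\Gamma'$ and $\Gamma'\preceq_\delta\Gamma$ with $\delta=2\eta$.

Suppose that $t$ precedes $s$ in $\Gamma'$, and apply Theorem 2 in both directions. If $|A_t|\ge3$, we get $\Delta(F)\ge2\Delta(F)-16\delta$. If $|A_s|\ge3$, we get $\Delta(F)\ge2\Delta(F)-24\delta$. Since $\Delta(F)$ is finite, either inequality gives $\Delta(F)\le48\eta$, a contradiction. ∎
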